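\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}

\begin{document}

\title{The limit of burst suppression by reconnection in linear self-exciting networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of mutually exciting agents can burst spontaneously, and moving its links can remove the bursts. We determine how far this control extends in linear Hawkes networks with equal base rates, nonnegative links of bounded strength, and a given link density $c$. For every such network there is a layered hierarchy of the same density, with real-valued layer sizes, whose cascades are no larger in the increasing convex order. This gives a formula, as a supremum over layer sizes, for the mean excitability $R_*(c)$ above which the summed activity bursts under every stable wiring. The bound holds for any number of agents and is sharp for large networks. It equals $1-1/\sqrt2$ at $c=1$, has a closed form for $c\le15/64$, and tends to $(\sqrt5-1)/2$ as $c\to0$. Near $c=1/2$ it can be approached only with an unbounded number of layers. For bursts of individual agents, we find the asymptotically largest admissible number of links of strength at most one, outside certain crossover ranges of that strength.
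\end{abstract}

\maketitle

Earthquakes, online posts and neuronal spikes arrive in clusters, because one event raises the chance of the next~\cite{Ogata88,Crane08,Pernice11}. The standard description is the linear Hawkes process, in which each event of an agent transiently increases the rates of the agents linked to it~\cite{Hawkes71}. The resulting activity is a superposition of independent cascades~\cite{Hawkes74}.

Onaga and Shinomoto found that this activity appears to burst well before it becomes unstable~\cite{OS14}. By their criterion, an optimized time histogram ceases to be flat once the long-time Fano factor exceeds $2$. For a single agent this happens at the excitability $1-1/\sqrt2$. They showed for a network of six agents that bursts can be removed by reconnection. They later studied the role of the topology~\cite{OS14b}, and lowered the Fano factor of the summed activity numerically by greedy exchanges of links~\cite{OS16}. A local search cannot tell, however, when all wirings fail. To our knowledge, neither the limit of this control nor the networks that approach it have been determined.

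Here we determine both, for agents with equal base rates. We prove that any network can be replaced by a hierarchy of the same link density without increasing the expectation of any increasing convex function of the cascade size. In a hierarchy each layer excites all the layers below it. The upper layers have no internal links, and the lower layers are fully recurrent. The search over all wirings thus reduces to a choice of layer sizes, in which the Fano factor is explicit. The proof has two steps. The first is a stochastic version of the matrix rearrangements of Schwarz~\cite{Schwarz64}. The second uses a local move akin to the modular relation of Guay-Paquet~\cite{GuayPaquet13}.

We then apply the same theorem to the criterion of Ref.~\cite{OS14}, which examines each agent separately. In this case the largest density of links that avoids bursting falls through the values $k/(2k+2)$, $k=\dots,3,2,1$, as the links become stronger.

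Consider $N$ agents with the rates
\begin{equation}
\lambda_i(t)=\rho+\sum_{j=1}^N\alpha_{ij}\sum_k f(t-t^j_k),\qquad 0\le\alpha_{ij}\le a .
\end{equation}
Here $\rho>0$, the $t_k^j$ are the event times of agent $j$, and $f$ is any probability density on $t>0$. We define the coupling, the link density and the mean excitability by
\begin{equation}
\kappa=aN,\qquad c=\frac1{aN^2}\sum_{i,j}\alpha_{ij},\qquad R=\kappa c ,
\end{equation}
and assume $c>0$. Reconnection changes $\bm\alpha$ while keeping $N$, $a$ and $c$. A network is \emph{simple} if $\alpha_{ij}\in\{0,a\}$ and $\alpha_{ii}=0$. Our impossibility results hold for all networks, and their sharpness is shown with simple ones.

The network is \emph{stable} if the spectral radius of $\bm\alpha$ is less than one. In that case put $\bm C=(\bm I-\bm\alpha)^{-1}$, $x_i=\sum_jC_{ij}$ and $y_j=\sum_iC_{ij}$. The mean rates are $\rho x_i$. The long-time Fano factors of agent $i$ and of the summed activity are
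\begin{equation}
F_i=\frac1{x_i}\sum_jC_{ij}^2x_j,\qquad F=\frac{\sum_jx_jy_j^2}{\sum_jx_j}.
\label{fano}
\end{equation}
We take the criteria of Refs.~\cite{OS14,OS16} as definitions: agent $i$ bursts if $F_i>2$, and the summed activity bursts if $F>2$. We call a network \emph{quiet} if it is stable and $F\le2$.

Firstly, we express quietness through the size of a cascade. A \emph{block network} has finitely many classes, with masses $n_i>0$ of sum one, and weights $w_{ij}\in[0,1]$. Its density is $c=\sum_{i,j}n_in_jw_{ij}$. A cascade starts from one event, whose class is $j$ with probability $n_j$. Every event of class $j$ independently has a Poisson number of children of class $i$, with mean $\kappa n_iw_{ij}$. Let $S$ be the total number of events, and $S^{(g)}$ the number in generations $0,\dots,g$. A network of $N$ agents is the case $n_i=1/N$, $w_{ij}=\alpha_{ij}/a$~\cite{Hawkes74}. Dividing a class into subclasses with the same weights does not change these laws.

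A block network is stable if the matrix $(\kappa n_iw_{ij})$ has spectral radius less than one, or equivalently if $E[S]<\infty$. The mean $y_j$ and second moment $m_j$ of a cascade started in class $j$ then satisfy
\begin{equation}
y_j=1+\kappa\sum_in_iw_{ij}y_i,\qquad m_j=y_j^2+\kappa\sum_in_iw_{ij}m_i .
\label{moments}
\end{equation}
Let $x$ solve the adjoint equation $x_i=1+\kappa\sum_jw_{ij}n_jx_j$, and write $\langle h\rangle=\sum_in_ih_i$. Summing Eq.~(\ref{moments}) against $n_jx_j$ gives $E[S]=\langle y\rangle=\langle x\rangle$ and $E[S^2]=\langle m\rangle=\langle xy^2\rangle$. Hence $F=E[S^2]/E[S]$, which we use as the definition for block networks. With $u=x-1$ and $v=y-1$,
\begin{equation}
\Psi\equiv E[(S-1)^2]=1+(F-2)E[S]=\langle u+v^2+2uv+uv^2\rangle .
\label{psi}
\end{equation}
An unstable network has $\Psi=\infty$, so a network is quiet exactly when $\Psi\le1$. By Eq.~(\ref{psi}), $\Psi$ is smooth in $(\kappa,n,w)$ on the open set of stable networks, also when classes of mass zero are allowed. There it is strictly increasing in $\kappa$ and nondecreasing in each weight.

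To compare cascades, write $X\le_{\rm icx}Y$ if $E[(X-\theta)_+]\le E[(Y-\theta)_+]$ for all real $\theta$. This is equivalent to $E[\phi(X)]\le E[\phi(Y)]$ for all nondecreasing convex $\phi$, and it is preserved by mixtures and by independent sums~\cite{Shaked07}. For block networks, write $W'\preceq W$ if they have the same density and $S'^{(g)}\le_{\rm icx}S^{(g)}$ for every $g$ and every $\kappa>0$. This relation is transitive.

We need one further property. Let $X(\mu)$ be the sum of a Poisson number, of mean $\mu$, of independent copies of an integrable variable $\xi\ge0$. For $\phi(X)=(X-\theta)_+$, the second derivative of $E[\phi(X(\mu))]$ in $\mu$ is
\[
E[\phi(X+\xi+\xi')-\phi(X+\xi)-\phi(X+\xi')+\phi(X)]\ge0,
\]
where $\xi$ and $\xi'$ are further independent copies. Convexity in $\mu$ gives
\begin{equation}
X(\pi\mu)\le_{\rm icx}B_\pi X(\mu),\qquad 0\le\pi\le1,
\label{poisson}
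\end{equation}
where $B_\pi$ is an independent Bernoulli variable of mean $\pi$.

Secondly, we rearrange an arbitrary block network $W$. Lay out its classes as consecutive intervals of $(0,1]$, in increasing order of the out-degree $d_j=\sum_in_iw_{ij}$. The out-degree becomes a nondecreasing step function $d(s)$. The children of an event at $s$ form a Poisson process of intensity $\kappa w(r,s)\,dr$.

The \emph{staircase} of $d$ is the network in which the agent at $s$ excites exactly the agents in $(0,d(s)]$, with weight one. Its \emph{cuts} $0=b_0<\dots<b_K=1$ are the points $0$ and $1$, the jump points of $d$, and the values of $d$. It is a block network with the classes $(b_{i-1},b_i]$ and the density $\int_0^1d(s)\,ds=c$.

We claim that this staircase is $\preceq W$. Let $S_s^{(g)}$ and $T_s^{(g)}$ be the cascades started at $s$ in $W$ and in the staircase. The target sets $(0,d(s)]$ are nested, so $P(T_s^{(g)}>\theta)$ is nondecreasing in $s$. Suppose that $T_r^{(g)}$ is stochastically no larger than $S_r^{(g)}$ for all $r$, as it is for $g=0$. Since $0\le w\le1$ and $\int_0^1 w(r,s)\,dr=d(s)$,
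\begin{equation}
\int_0^1w(r,s)P(S_r^{(g)}>\theta)\,dr\ge\int_0^1w(r,s)P(T_r^{(g)}>\theta)\,dr\ge\int_0^{d(s)}P(T_r^{(g)}>\theta)\,dr .
\end{equation}
An event at $s$ has a Poisson number of children of mean $\kappa d(s)$ in both networks. By the inequality, each child starts a stochastically no larger cascade in the staircase. The comparison therefore holds for $g+1$, and the claim follows.

Let $K_0$ be the number of classes of this staircase. In any staircase, class $i$ excites the classes $1,\dots,e(i)$ for a nondecreasing map $e$. Those with at most $K_0$ classes are thus parametrized by finitely many maps $e$ and by the closed simplex of masses. The density, $E[S^{(g)}]$ and each probability $P(S^{(g)}=k)$ are continuous in the masses. Hence so is
\[
E[(S^{(g)}-\theta)_+]=E[S^{(g)}]-\theta+E[(\theta-S^{(g)})_+].
\]
The staircases $\preceq W$ with at most $K_0$ classes therefore form a nonempty compact set. Choose one that minimizes $\int_0^1d(s)^2ds$, and let $d$, $K$, $b_i$ and $e$ now refer to it.

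Call an interior cut \emph{loose} if it is not a value of $d$. We show that the minimizer has no loose cut. At a loose cut $b_i$ the function $d$ jumps, from $d_-$ to $d_+$ say. Put
\[
U=(b_{i-1},b_{i+1}],\qquad V=(d_-,d_+].
\]
Because $d$ is monotone, every cut in the interior of $V$ is loose. Moreover, the intervals $V$ of different loose cuts are disjoint and lie in the same order as those cuts.

Suppose that loose cuts exist. There are two possibilities. If some $V$ has no cut in its interior, then it is a single class. This class lies outside $U$, since $b_i$ is not an endpoint of $V$. Otherwise every $V$ has a loose cut in its interior. There are as many intervals as loose cuts, so each contains exactly one, and by the ordering it contains its own. Then $V=U$. In either case we have a loose cut for which $V$ is a cell of the partition of $(0,1]$ into $U$ and the remaining classes.

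For this cut, replace $d$ on $U$ by its average,
\begin{equation}
\bar d=d_-+\pi|V|,\qquad \pi=\frac{b_{i+1}-b_i}{|U|}.
\end{equation}
The new function $d'$ is nondecreasing and has the same integral, while the integral of its square is strictly smaller. The cut $b_i$ is no longer needed, and $\bar d$ is the only cut that may have to be added. The new staircase thus has at most $K$ classes. To contradict minimality, it remains to show that it is $\preceq$ the old one.

For a cell $A$, let $S_A^{(g)}$ and $S_A'^{(g)}$ be the old and new cascades started at a uniform point of $A$. We prove by induction on $g$ that $S_A'^{(g)}\le_{\rm icx}S_A^{(g)}$ for all cells. For $g=0$ both equal one. Every old target set $(0,d(s)]$ is a union of cells, because $b_i$ is not a value of $d$. The children that fall in a wholly excited cell are Poisson in number and uniform in position, so the induction hypothesis compares their contributions. This settles all cells other than $U$. For $U$, it settles the children in $(0,d_-]$.

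The other children of an event in $U$ fall in $V$, independently of those in $(0,d_-]$. In the old network they contribute $B_\pi X(\kappa|V|)$, with summands distributed as $S_V^{(g)}$. In the new network their number is Poisson with mean $\pi\kappa|V|$. They occupy only a part of $V$, but $d'$ is constant on the cell $V$, so each starts a cascade distributed as $S_V'^{(g)}$. The hypothesis and Eq.~(\ref{poisson}) complete the induction. Mixing over the cells gives the desired contradiction.

Consequently, the nondecreasing map $e:\{1,\dots,K\}\to\{0,\dots,K\}$ takes all the values $1,\dots,K-1$. Counting the values that it must take before and after $i$ gives $i-1\le e(i)\le i$. The combination $e(i)=i-1$, $e(i+1)=i+1$ is impossible, since it omits the value $i$. Thus, for some $0\le K_1\le K$, we have $e(i)=i$ for $i\le K_1$ and $e(i)=i-1$ for $i>K_1$. We call such a staircase a \emph{hierarchy} and its classes \emph{layers}. The layers $i\le K_1$ excite themselves and are called \emph{recurrent}. The others are called \emph{open}. Letting $g\to\infty$ by monotone convergence, we have proved the following.

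\medskip\noindent
{\bf Theorem 1.} \emph{For every block network, and in particular for every network of $N$ agents with equal base rates, there is a hierarchy of the same density whose cascade size $S'$ satisfies
\begin{equation}
E[\phi(S')]\le E[\phi(S)]
\end{equation}
for every $\kappa>0$ and every nondecreasing convex function $\phi$ on $[1,\infty)$. The hierarchy is stable whenever the network is stable, and quiet whenever the network is quiet.}
\medskip

Thirdly, we evaluate hierarchies. Put $\epsilon_l=1$ for a recurrent layer and $\epsilon_l=-1$ for an open one. The density is given by
\begin{equation}
\sigma\equiv2c-1=\sum_l\epsilon_ln_l^2 .
\label{density}
\end{equation}
The hierarchy is stable exactly when $\kappa n_l<1$ in every recurrent layer. In that case define
\begin{equation}
Y_l=\prod_{k\le l}(1-\epsilon_k\kappa n_k)^{-\epsilon_k},\qquad Y_0=1,\qquad Z=Y_K .
\end{equation}
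Solving for $y$ upwards and for $x$ downwards gives $(x_l,y_l)=(Z/Y_l,Y_{l-1})$ in an open layer and $(x_l,y_l)=(Z/Y_{l-1},Y_l)$ in a recurrent one. In both cases $\kappa n_ly_l=Y_l-Y_{l-1}$. Therefore
\begin{equation}
E[S]=\frac{Z-1}\kappa,\qquad F=\frac Z{Z-1}\sum_l\frac{Y_l-Y_{l-1}}{1-\epsilon_l\kappa n_l}.
\label{hier}
\end{equation}

The mean activity can now be minimized in closed form. We have
\begin{equation}
\ln Z=\kappa+\frac{\kappa^2\sigma}2+\sum_l\chi_{\epsilon_l}(n_l),\qquad \chi_\epsilon(n)=\int_0^n\frac{\kappa^3s^2\,ds}{1-\epsilon\kappa s}\ge0,
\end{equation}
where $\chi_{+1}(n)=\infty$ for $n\ge1/\kappa$. For $\sigma=0$ this gives $Z\ge e^\kappa$. For $\sigma\ne0$, put $\epsilon=\mathrm{sgn}\,\sigma$ and discard the layers of the opposite sign. A lower bound is then obtained by minimizing $\sum_l\chi_\epsilon(n_l)$ subject to $\sum n_l\le1$ and $\sum n_l^2\ge|\sigma|$. We minimize over a fixed finite number of nonnegative masses, padded with zeros so that this number exceeds $1/|\sigma|$.

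At a minimum, $\sum n_l^2=|\sigma|$, because $\chi_\epsilon$ is increasing. If the positive masses are not all equal, they satisfy a Lagrange equation $\chi_\epsilon'(n_l)=\mu+\nu n_l$. As $\chi_\epsilon'$ is strictly convex, they take two values, and $\chi_\epsilon''<\nu$ at the smaller one. That value occurs only once, since otherwise moving mass between two of its copies violates the second-order condition. So there are $L\le1/|\sigma|$ masses equal to some $n$, one further mass $n'\in[0,n)$, and no other positive mass. Since $\chi_\epsilon(s)$ is strictly convex in $s^2$, raising $n'$ at fixed $Ln^2+n'^2$ lowers the sum. Hence $Ln+n'=1$, which in turn forces $L=\lfloor1/|\sigma|\rfloor$.

\medskip\noindent
{\bf Corollary.} \emph{Let $\sigma=2c-1\ne0$, $\epsilon=\mathrm{sgn}\,\sigma$ and $L=\lfloor1/|\sigma|\rfloor$. Let $0\le n'<n$ solve $Ln+n'=1$ and $Ln^2+n'^2=|\sigma|$. Every stable network of density $c$ with equal base rates satisfies $\epsilon\kappa n<1$ and
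\begin{equation}
1+\kappa\langle x\rangle\ge\left[(1-\epsilon\kappa n)^L(1-\epsilon\kappa n')\right]^{-\epsilon}.
\end{equation}
Equality holds for the hierarchy with these layers, all of sign $\epsilon$. For $c=1/2$ the lower bound is $e^\kappa$.}
\medskip

The same pattern of equal parts and one smaller part is extremal in the clique density theorem for undirected graphs~\cite{Reiher16}. Unlike the mean, the Fano factor depends on the order of the layers. We define
\begin{equation}
R_*(c)=\sup\Big\{\kappa c:\ \frac Z{Z-1}\sum_l\frac{Y_l-Y_{l-1}}{1-\epsilon_l\kappa n_l}\le2\Big\},
\label{limit}
\end{equation}
where the supremum runs over $\kappa>0$ and the stable hierarchies of density $c$. By Theorem 1, no block network of density $c$ with $R>R_*(c)$ is quiet.

Conversely, let $c<1$ and $0<R<R_*(c)$. Some hierarchy of density $c$ has $\Psi<1$ at $\kappa=R/c$. Scale its masses by $1-\delta$, and add a class of mass $\delta$ that is linked both ways to all classes, itself included. The density rises to $1-(1-\delta)^2(1-c)>c$, and $\Psi<1$ persists for small $\delta$. For large $N$, round the masses to multiples of $1/N$. This gives a quiet network of $N$ agents with more than $cN^2+N$ links. It stays quiet when the self-links and the surplus links are deleted.

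We next compute $R_*$ for sparse networks. Let $\tilde d_i=\sum_jw_{ij}n_j$ be the in-degree. Then $u\ge\kappa\tilde d$, $v\ge\kappa d$, and $\langle u\rangle=\kappa\langle xd\rangle\ge R+\kappa^2\langle d\tilde d\rangle$. Equation~(\ref{psi}) yields
\begin{equation}
\Psi\ge R+\kappa^2\big(\langle d^2\rangle+3\langle d\tilde d\rangle\big).
\label{quadratic}
\end{equation}
In particular $\Psi\ge R+R^2$, so $R_*(c)\le(\sqrt5-1)/2$ for all $c$.

For $c\le15/64$, write $c=pq$ with $p+q=1$ and $q\le3/8$. In a staircase, $\langle d\tilde d\rangle=\int_0^1D(d(s))\,ds$, where $D(s)=\int_0^sd(r)\,dr$ is convex. Put $h=D(q)$. The average of $d$ on $(q,1]$ is $q-h/p$, so $d\le q$ on $(0,q]$. Jensen's inequality on $(q,1]$ gives
\[
\langle d^2\rangle\ge p(q-h/p)^2\ge pq^2-2qh,\qquad \langle d\tilde d\rangle\ge pD(q-h/p)\ge(p-q)h .
\]
Since $3p\ge5q$, Eq.~(\ref{quadratic}) implies $\Psi\ge R+\kappa^2pq^2=R+R^2/p$. Equality holds for two open layers of masses $n_1=q$ and $n_2=p$. Thus $R_*$ is the positive root of $R+R^2/p=1$.

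Two layers do not suffice at all densities. We show first that a stable hierarchy with layers of both kinds can always be improved. Let $z\ge0$ solve $z_j=x_jy_j-1+\kappa\sum_kw_{jk}n_kz_k$. Differentiate the two equations (\ref{moments}) with respect to $w_{ij}$, and sum the second against $nx$ and the first against $nz$. This gives
\begin{equation}
\frac{\partial\Psi}{\partial w_{ij}}=\kappa n_in_jx_jm_i+2\Big\langle(xy-1)\frac{\partial y}{\partial w_{ij}}\Big\rangle=\kappa n_in_j\,(x_jm_i+2z_jy_i).
\label{gradient}
\end{equation}
Let layer $l$ be recurrent and layer $l+1$ open. They have the same targets, so $y_l=y_{l+1}$ and $m_l=m_{l+1}$. The inputs of layer $l$ strictly contain those of layer $l+1$, so $x_l>x_{l+1}$ and $z_l>z_{l+1}$. Lower $w_{ll}$ by $\eta/n_l^2$ and raise $w_{l+1,l+1}$ by $\eta/n_{l+1}^2$. The density is unchanged, and by Eq.~(\ref{gradient}) $\Psi$ strictly decreases for small $\eta>0$. If the hierarchy was quiet, the new block network is quiet at a larger $\kappa$. Hence a quiet hierarchy with layers of both kinds has $R<R_*(c)$.

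For example, take a recurrent layer of mass $c$ and an open layer of mass $1-c$. All out-degrees are equal, so $F=(1-R)^{-2}$. It follows that $R_*(c)>1-1/\sqrt2$ for $c<1$. At $c=1$ the only hierarchy is a single recurrent layer, and $R_*(1)=1-1/\sqrt2$.

Now let $c\to1/2$. If all layers are of one kind, Eq.~(\ref{density}) gives $\sum n_l^2=|\sigma|\to0$. By Eq.~(\ref{hier}), $F=e^\kappa+o(1)$ uniformly for bounded $\kappa$. Such a hierarchy is therefore quiet only if $\kappa\le\ln2+o(1)$.

A mixed hierarchy does better. From the bottom, take a recurrent layer of mass $\delta+\eta$, then $J$ recurrent and $J$ open layers of mass $(1-2\delta)/(2J)$ each, and an open layer of mass $\delta-\eta$. Its density is $1/2+2\delta\eta$. Put $\beta=\kappa\delta$. For $\eta=0$, in the limit $J\to\infty$, we have $Z=e^{\kappa-2\beta}(1+\beta)/(1-\beta)$ and
\begin{equation}
F=Z+\frac Z{Z-1}\left[\frac{\beta^2}{(1-\beta)^2}-\frac{Z\beta^2}{(1+\beta)^2}\right]=e^\kappa\left[1-\beta^2+O(\beta^3)\right].
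\end{equation}
We can thus fix $\delta$, a finite $J$ and $\kappa_0>\ln2$ such that $F<2$ at $\kappa_0$ for all small $|\eta|$. So $R_*(c)\ge\kappa_0c$ in a neighborhood of $1/2$.

For $c$ close enough to $1/2$, the supremum (\ref{limit}) is then attained neither with layers of one kind nor with layers of both kinds. By Theorem 1 it is attained by no block network. Nor can it be approached with a bounded number of classes. In that case a subsequence of the parameters would converge, and the limit would be quiet at $R_*(c)$, because each $E[(S^{(g)}-1)^2]$ is a polynomial in $(\kappa,n,w)$. We collect these results.

\medskip\noindent
{\bf Theorem 2.} \emph{For networks with equal base rates, the function $R_*$ of Eq.~(\ref{limit}) has the following properties.}

\emph{(i) If $R>R_*(c)$, every network of density $c$, of any size, is unstable or has bursting summed activity.}

\emph{(ii) If $c<1$ and $0<R<R_*(c)$, then for all large $N$ there is a quiet simple network with $\lfloor cN^2\rfloor$ links of strength $R/(cN)$.}

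\emph{(iii) For $c<1$ we have $1-1/\sqrt2=R_*(1)<R_*(c)\le(\sqrt5-1)/2$. For $c\le15/64$,}
\begin{equation}
R_*(c)=\frac{\sqrt{p^2+4p}-p}2,\qquad p=\frac{1+\sqrt{1-4c}}2 .
\end{equation}

\emph{(iv) For every $c$ in a neighborhood of $1/2$, the least number of classes in a quiet block network of density $c$ diverges as $R\uparrow R_*(c)$.}
\medskip

At the density $c=0.1$ simulated in Ref.~\cite{OS16}, the limit is $R_*\approx0.598$, about twice the threshold of a single agent. This gain requires asymmetric links. If $\bm\alpha$ is symmetric, then $x=y$ and $F\ge\langle x\rangle^2$. Jensen's inequality for the spectral measure of $\bm\alpha$ gives $\langle x\rangle\ge(1-R)^{-1}$. A symmetric network is therefore quiet only if $R\le1-1/\sqrt2$.

Finally, we turn to bursts of individual agents. Let $M_N$ be the largest number of links in a stable simple network with $F_i\le2$ for all $i$. We let $N\to\infty$, allowing $\kappa=aN$ to depend on $N$. With $\bm H=\bm C-\bm I\ge0$, Eq.~(\ref{fano}) reads $F_i=1+2H_{ii}+x_i^{-1}\sum_jH_{ij}^2x_j$. Since $\sum_jH_{ij}=x_i-1$ and $x_j\ge1$,
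\begin{equation}
1+\frac{(x_i-1)^2}{Nx_i}\le F_i\le1+2H_{ii}+\max_jH_{ij}x_j .
\label{individual}
\end{equation}
The right-hand side does not increase when links are deleted. By the left inequality, $F_i\le2$ forces $x_i\le N+2$. If no agent bursts, Theorem 1 therefore supplies a stable hierarchy of the same density with
\begin{equation}
\prod_l(1+\kappa n_l)\le Z\le1+\kappa(N+2).
\label{budget}
\end{equation}

Its recurrent layers have masses below $1/\kappa$ and total mass at most one. Convexity and Eq.~(\ref{density}) give
\begin{equation}
2c-1\le\frac{\lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^2}{\kappa^2}\le\frac1\kappa .
\label{recurrent}
\end{equation}
This bound uses only stability, and belongs to the minimum spectral radius problem studied by Brualdi and Solheid~\cite{Brualdi87}. For fixed $\kappa$, the first inequality is approached by hierarchies of recurrent layers with masses strictly below $1/\kappa$. Realize one of them on $N$ agents and delete the self-links. Then $x$ stays bounded and $H_{ij}=\sum_kC_{ik}\alpha_{kj}\le ax_i=O(1/N)$. So $\max_iF_i\to1$, and the bound is asymptotically sharp.

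Suppose next that $\kappa\to\infty$ and $\kappa^k\le N$ for a fixed integer $k\ge1$. Divide the agents as evenly as possible into $k+1$ open layers, which gives the density $k/(2k+2)+o(1)$. Here $H_{ij}=0$ unless $j$ lies in a higher layer than $i$. In that case $H_{ij}x_j=a\prod_l(1+\kappa n_l)$, where $l$ runs over the layers above $i$ other than the layer of $j$. There are at most $k-1$ factors, each at most $\kappa$ for large $N$. Thus $H_{ij}x_j\le\kappa^k/N\le1$, and no agent bursts. If $\ln\kappa=o(\ln N)$, this works for every $k$, and Eq.~(\ref{recurrent}) then gives $M_N/N^2\to1/2$.

For a matching upper bound, suppose that $\kappa^{k+1}/N\to\infty$, and fix a small $\delta>0$. The right-hand side of Eq.~(\ref{budget}) is $o(\kappa^{k+2})$. For large $N$, at most $k+1$ layers can therefore have mass above $\delta$, and they are open because $1/\kappa<\delta$. Every other layer satisfies $\ln(1+\kappa n_l)\ge(n_l/\delta)\ln(1+\kappa\delta)$. By Eq.~(\ref{budget}), these other layers have total mass at most $(k+3)\delta$ for large $N$. The Cauchy--Schwarz inequality now gives
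\[
2c-1\le\frac1\kappa-\frac{[1-(k+3)\delta]^2}{k+1}.
\]
Letting $N\to\infty$ and then $\delta\to0$ completes the proof of the last theorem.

\medskip\noindent
{\bf Theorem 3.} \emph{For $N$ agents with equal base rates and links of strength $a=\kappa/N$, the largest number $M_N$ of links in a stable simple network with no bursting agent satisfies, as $N\to\infty$,}
\begin{equation}
\frac{M_N}{N^2}\to
\begin{cases}
\dfrac12+\dfrac{\lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^2}{2\kappa^2}, & \kappa>0\text{ fixed},\\[3mm]
\dfrac12, & \kappa\to\infty,\quad\ln\kappa=o(\ln N),\\[3mm]
\dfrac k{2(k+1)}, & N^{1/(k+1)}\ll\kappa\le N^{1/k},\quad k=1,2,\dots
\end{cases}
\end{equation}
\medskip

A fixed link strength $a\le1$, as in the example of Ref.~\cite{OS14}, falls under $k=1$. Reconnection can then protect every agent up to a link density of $1/4$, and asymptotically no further.

We have shown that, for linear excitatory networks with equal base rates, the limit of burst suppression is set by hierarchies. One hierarchy improves on a given network at every coupling and for every increasing convex measure of the cascade size, whatever the temporal kernel. The limit is given by Eq.~(\ref{limit}) at every density, although we have evaluated it in closed form only for $c\le15/64$ and $c=1$. We have not determined the crossovers $\kappa^{k+1}\asymp N$ between the steps of Theorem 3. Unequal base rates, and the opposite problem of finding the most bursty network of a given density, also remain open.

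\end{document}
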